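# Optimal Strategies for Guarding a Convex Target from Within When the Attacker's Aim Is Secret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pursuer who starts in a compact convex planar target faces a slower evader. The damage of an attack depends on where it occurs and, convexly, on the separation of the players at that moment. Only the evader knows which of finitely many damage functions applies. We solve this game for every prior. Its value is the minimum of a convex functional over Lipschitz curves indexed by the target boundary. The pursuer has an optimal deterministic strategy that never updates a belief. The evader comes arbitrarily close to the value by randomizing over routes with at most one feint. When damage is linear in the separation and confined to points visible from the evader's initial position, secrecy multiplies the value by at most $1/\sqrt{1-\gamma^2}$, where $\gamma$ is the speed ratio, and this factor is sharp. An example shows that the value formula can fail if the pursuer starts outside the target.

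## I. Introduction

A defender rarely knows which part of a protected region the intruder cares about. The classical theory of target defense, which begins with Isaacs [1], assumes that he does. Both players then compute the same point from an Apollonius circle and run straight to it. If the intruder's aim is private, a straight run reveals it, and she must weigh the time lost on a detour against the benefit of keeping the defender uncertain.

The game with complete information and a slower evader is well understood. Lee and Bakolas treat convex targets in the plane [2] and in higher dimensions [3]. Besides the capture game, they solve an *attack game*, whose payoff is the separation of the players when the evader reaches the target. Dorothy et al. [4] show that the pursuer can confine the evader to any neighborhood of the initial Apollonius disc. Ivanov and Koshkin [5] show that, for convex targets and positive capture radii, Isaacs' strategy remains optimal in sufficiently fine discrete time. The strategy of [4] does not depend on the target, so a secret aim is worthless in the capture game. We will see that this is not so in the attack game.

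Differential games with one-sided information, however, have few explicit solutions. Their values are characterized by Hamilton-Jacobi-Isaacs (HJI) equations on the product of the state space and a simplex of beliefs [6], [7], [8]. The standard solved example is Hexner's linear-quadratic game [9]; see also [10]. For general dynamics, Ghimire et al. [11] reduce the time-discretized game to a tree whose size is exponential in the number of steps. Related work treats information asymmetry in reach-avoid games [12], hidden attacker speed in turret defense [13], and hidden goals on graphs [14]. None of these works gives the value of the attack game with a secret aim.

The main contribution of this paper is the exact solution of that game for any compact convex planar target, any slower evader, and any pursuer who starts in the target (Theorem 1). There may be any finite number of types, each with its own damage function, which is convex in the separation. A convex program in one independent variable replaces the HJI equation. For a polygon with $n$ vertices, $N$ possible aim points and linear damage, it is a second-order cone program of size $O(n+N)$. We also solve the associated game of kind and, for visible aim points and linear damage, find the largest possible gain from secrecy (Theorem 2).

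The proof views the dual of the program as a network of cables, shows that its cycles are rigid, and replaces them by trees along which the evader can run. It borrows from Kirszbraun's extension theorem [15], Tutte's spring embeddings [16] and Connelly's stress energies [17]. The replacement of loops by open webs is an idea from statics [18], [19].

Section II formulates the game. Sections III and IV construct the strategies of the two players. Section V solves the games of degree and of kind. Section VI gives two examples, and Section VII concludes.

## II. Problem Formulation

The target $\Omega\subset\mathbb R^2$ is compact and convex with nonempty interior. Its boundary need not be smooth. The players have simple motion:

$$\|\dot x_E\|\le1,\quad x_E(0)=e\notin\Omega,\qquad \|\dot x_P\|\le\mu,\quad x_P(0)=p,$$

where $\mu=1/\gamma>1$. The pursuer may cross $\Omega$. The evader stays outside its interior and attacks at a time $t_a$ of her choice at which she is on $\partial\Omega$. Unlike in [2], she may touch the boundary without attacking. Her path on $[0,t_a]$ is called a *route*.

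A type $\theta\in\{1,\dots,N\}$ is drawn with known probability $q_\theta>0$ and told to the evader alone. Her payoff, which the pursuer minimizes, is

$$g_\theta\big(x_E(t_a),\ \|x_E(t_a)-x_P(t_a)\|\big). \tag{1}$$

She receives zero if she never attacks, or if she is captured first, that is, if $x_P=x_E$.

We assume that $g_\theta(z,r)\ge0$ is convex in $r$, vanishes at $r=0$, and is bounded for bounded $r$. It is therefore nondecreasing in $r$. No regularity in $z$ is required. The payoff of the attack game in [2] is the case $N=1$, $g_1(z,r)=r$. A *secret aim point* $z^\theta$ corresponds to $g_\theta(z,r)=r$ for $z=z^\theta$ and $g_\theta=0$ elsewhere.

After a capture the pursuer could follow the evader and keep (1) equal to zero. We may therefore ignore capture and use (1) throughout.

A strategy of the pursuer assigns a $\mu$-Lipschitz path from $p$ to every route, so that routes that agree on $[0,t]$ receive responses that agree on $[0,t]$. He may randomize. A strategy of the evader assigns a finitely supported distribution of routes to each type. The game has value $V$ if the inf-sup and the sup-inf of the expected payoff both equal $V$.

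Let $z:\mathbb R\to\partial\Omega$ be the counterclockwise arclength parametrization, with period $L$. Put $K=\operatorname{conv}(\Omega\cup\{e\})$. The arc of the boundary that faces $e$ is

$$\Gamma=z([s_-,s_+])=\overline{\partial\Omega\cap\operatorname{int}K}.$$

Let $C$ be the closed region bounded by $\Gamma$ and the segments $[e,z(s_\pm)]$. We write $a\times b=a_1b_2-a_2b_1$.

**Definition 1 (Profile).** A *profile* is a $\mu$-Lipschitz map $f:\mathbb R\to\mathbb R^2$ such that

$$\|f(s)-p\|\le\mu\|z(s)-e\|,\qquad s\in[s_-,s_+]. \tag{2}$$

The set of profiles is $\mathcal F$. The cost of a profile is

$$\Phi(f)=\sum_\theta q_\theta\sup_{s\in\mathbb R}g_\theta\big(z(s),\|z(s)-f(s)\|\big). \tag{3}$$

The point $f(s)$ is where the pursuer plans to be when the evader is at $z(s)$. A profile need not be periodic. The set $\mathcal F$ is convex, and it is compact under locally uniform convergence. The functional $\Phi$ is convex, lower semicontinuous, and finite at $f\equiv p$. Hence it attains a finite minimum.

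We will use Kirszbraun's theorem [15]: a Lipschitz map from a subset of $\mathbb R^2$ to $\mathbb R^2$ extends to the plane with the same constant.

## III. The Pursuer's Strategy

In this section $p$ is arbitrary, and we show that every profile can be realized. Kirszbraun's theorem does not apply directly, since a profile is Lipschitz with respect to arcs and not chords. Let $\delta$ be the shortest-path distance in $C$.

**Lemma 1.** *Suppose that $\Gamma$ is polygonal. Let $S\subset C$ be finite and contain $e$ and the vertices of $\Gamma$. Every map $F:S\to\mathbb R^2$ that is $\mu$-Lipschitz for $\delta$ extends to such a map on $C$.*

*Proof.* It suffices to extend $F$ to one more point $x\notin S$, since we can then exhaust a countable dense set. Choose $y$ to minimize

$$\max_{a\in S}\ \|y-F(a)\|/\delta(x,a).$$

Suppose that the minimum $M$ exceeds $\mu$, and call $a$ *active* if it attains this ratio. If the shortest path from $x$ to $a$ passes through a vertex $w\ne a$, then

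$$\|y-F(a)\|\le M\delta(x,w)+\mu\delta(w,a)<M\delta(x,a).$$

Thus the path to an active point is a segment that contains no other vertex.

Translate so that $x=y=0$, and set $X_a=F(a)/M$. Then $\|X_a\|=\|a\|>0$ for active $a$. By minimality, some convex combination $\sum\alpha_aX_a$ over active points is zero. Hence

$$\sum_{a,b}\alpha_a\alpha_b\,X_a\cdot X_b=0\le\sum_{a,b}\alpha_a\alpha_b\,a\cdot b .$$

The diagonal terms agree, so there are active points $a\ne b$ with

$$X_a\cdot X_b\le a\cdot b. \tag{4}$$

It follows that $\|a-b\|\le\|X_a-X_b\|<\delta(a,b)$. The shortest path from $a$ to $b$ is therefore a convex chain $a=w_0,\dots,w_n=b$ in the triangle $0ab$, bulging toward $0$. Its inner vertices are vertices of $\Gamma$. They are visible from $0$ and lie on neither $[0,a]$ nor $[0,b]$. After exchanging $a$ and $b$ if necessary, the numbers $\tau_k=1/(w_k\times w_{k+1})$ are positive.

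For $0<k<n$, the ray through $w_k$ meets the chord $[w_{k-1},w_{k+1}]$ at the point with weights proportional to $\tau_{k-1}$ and $\tau_k$. By convexity this point lies beyond $w_k$. Thus

$$\tau_{k-1}w_{k-1}+\tau_kw_{k+1}=(\tau_{k-1}+\tau_k+\beta_k)w_k,\qquad\beta_k\ge0. \tag{5}$$

Consider the convex quadratic form

$$Q(Y)=\sum_{0\le k<n}\tau_k\|Y_{k+1}-Y_k\|^2+\sum_{0<k<n}\beta_k\|Y_k\|^2 .$$

By (5), its minimum for given $Y_0,Y_n$ is attained at a linear image of $(w_k)$. At that minimizer,

$$Q=\tau_0Y_0\cdot(Y_0-Y_1)+\tau_{n-1}Y_n\cdot(Y_n-Y_{n-1})=c_1\|Y_0\|^2+c_2\|Y_n\|^2-c_3\,Y_0\cdot Y_n .$$

Here $c_3>0$, because the inner vertices are positive combinations of $w_0$ and $w_n$.

The chain $(X_{w_k})$ has strictly shorter edges than $(w_k)$. Its vertices have no larger norms, with equality at both ends. Hence $Q((X_{w_k}))<Q((w_k))$, which gives $X_a\cdot X_b>a\cdot b$. This contradicts (4). ∎

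**Proposition 1.** *For every profile $f$, the pursuer has a deterministic strategy such that, whenever $x_E\in\partial\Omega$, we have $(x_E,x_P)=(z(s),f(s))$ for some $s$. His position depends only on the evader's position and on how her path has wound around $\Omega$.*

*Proof.* Inscribe chains $\Gamma_n$ in $\Gamma$, with the same endpoints and with mesh tending to zero, so that each chord is at least $1-1/n$ times its arc. This is possible because $\Gamma$ can be divided into finitely many arcs of arbitrarily small turning.

Assign the value $p$ to $e$, and the values $p+(1-1/n)(f(s)-p)$ to the nodes $z(s)$ of $\Gamma_n$. Shortest paths between nodes follow $\Gamma_n$, so these data satisfy the hypothesis of Lemma 1 in the region between $e$ and $\Gamma_n$. That region contains $C$. By the Arzelà-Ascoli theorem, a subsequence of the extensions converges to a map $F:C\to\mathbb R^2$. This map is $\mu$-Lipschitz for $\delta$, with $F(e)=p$ and $F(z(s))=f(s)$ on $[s_-,s_+]$.

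Write the nearest-point projection of $x_E(t)$ onto $\Omega$ as $z(s(t))$, with $s$ continuous and $s(0)\in(s_-,s_+)$. Let $\hat x(t)$ be the projection of $x_E(t)$ onto $K$. Both $s$ and $\hat x$ are 1-Lipschitz. Set

$$x_P(t)=\begin{cases}F(\hat x(t)),&s(t)\in[s_-,s_+],\\ f(s(t)),&\text{otherwise.}\end{cases}$$

In the first case $\hat x\in C$, because either $\hat x\in K\setminus\Omega$ or $\hat x=z(s)$. If $z(s)\notin\Gamma$, then $K$ and $\Omega$ coincide near $z(s)$, so $\hat x=z(s)$. By continuity, the two rules agree at switching times. Thus $x_P$ is $\mu$-Lipschitz and has the stated properties. ∎

**Remark 1.** This guarantee holds route by route, so it also holds against an evader who uses feedback. Executing the strategy with a delay $h$ changes the separation by at most $\mu h$.

## IV. The Evader's Strategy

In this section $\Omega$ is a polygon and $p=0\in\operatorname{int}\Omega$. Fix nodes $s_1<\dots<s_n$ that include $s_\pm$ and the parameters of all vertices in $[s_1,s_n]$. Put

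$$z_k=z(s_k),\qquad y_k=z_k-e,\qquad \ell_k=s_{k+1}-s_k,\qquad v_k=(z_{k+1}-z_k)/\ell_k .$$

The point $e$ lies strictly to the right of each edge of $\Gamma$, and $\Gamma$ turns left. On the edges and at the inner nodes of $\Gamma$, respectively, this gives

$$y_k\times v_k<0,\qquad y_k\cdot(v_k-v_{k-1})\ge0. \tag{6}$$

A *discrete profile* is a sequence $(f_k)$ with

$$\|f_{k+1}-f_k\|\le\mu\ell_k\ \ (1\le k<n),\qquad \|f_k\|\le\mu\|y_k\|\ \ (s_k\in[s_-,s_+]). \tag{7}$$

It extends to a profile: apply Kirszbraun's theorem to $\{e,z_k,z_{k+1}\}$ for each edge of $\Gamma$, interpolate linearly on the other edges, and continue by constants.

A *simple route* is run at full speed. It consists of at most two straight legs from $e$ to the boundary, followed by a possibly empty run along the boundary in one direction. The corner between the two legs is the *feint*.

**Proposition 2.** *Let $(f_k)$ be a discrete profile, and let each $\lambda_k$ be a nonnegative multiple of $z_k-f_k$. Suppose that $(f_k)$ maximizes $\sum\lambda_k\cdot f'_k$ over discrete profiles $(f'_k)$. Then there are finitely supported distributions $\nu_k$ of simple routes ending at $z_k$ such that every strategy of the pursuer satisfies*

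$$\sum_k\lambda_k\cdot\mathbb E_{\nu_k}[x_P(t_a)]\le\sum_k\lambda_k\cdot f_k. \tag{8}$$

*Proof.* The zero sequence is strictly feasible in (7). Hence there are multipliers $T_k,m_k\ge0$, positive only on tight constraints, such that

$$\lambda_k+T_k(f_{k+1}-f_k)-T_{k-1}(f_k-f_{k-1})-m_kf_k=0. \tag{9}$$

Multipliers of absent constraints are zero. We call $\lambda_k$ a *load*, and we call $k$ a *spoke* if $m_k>0$.

Divide the nodes into maximal runs joined by edges with $T_k>0$. It suffices to prove (8) for each run that carries a nonzero load. Nodes with zero load may be given any simple route. Fix such a run, and let $u_k=(f_{k+1}-f_k)/(\mu\ell_k)$ be the unit directions of its edges.

*Step 1: a tail acts as a single load.* Let $R_k=\sum_{l\ge k}\lambda_l$, summed within the run. Suppose that no spoke follows $k$. Summing (9) gives

$$R_{k+1}=T_k(f_{k+1}-f_k). \tag{10}$$

We claim that, unless $k$ is the last node and $\lambda_k=0$, the vector $R_k$ is a positive multiple of a nonzero vector $z(\sigma)-f_k$ with

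$$\sigma\ge s_k,\qquad\|z(\sigma)-f_k\|\ge\mu(\sigma-s_k). \tag{11}$$

At the last node take $\sigma=s_k$. At any other node, $R_{k+1}\neq0$ by (10), so induction provides a parameter $\sigma$ for $k+1$. By (10), the points $f_k,f_{k+1},z(\sigma)$ lie on a line in this order. Hence this $\sigma$ satisfies (11) at $k$ as well.

Since $\mu>1$, the arc $z([s_k,\sigma])$ lies in a disc about $z(\sigma)$ that excludes $f_k$. The vector $R_k=\lambda_k+R_{k+1}$ is a nonnegative combination of the directions from $f_k$ to the two ends of this arc. It is therefore nonzero, and it points at $z(\sigma')$ for some $\sigma'\in[s_k,\sigma]$. Moreover,

$$\|z(\sigma')-f_k\|\ge\mu(\sigma-s_k)-(\sigma-\sigma')\ge\mu(\sigma'-s_k).$$

This proves the claim. The symmetric statement holds on the left.

Without a spoke, (9) would make the loads of the run sum to zero, contrary to the claim. Let $i$ and $j$ be the first and last spokes. If $i=j$, proceed to Step 6.

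If $i<j$, put $\Lambda_i=\sum_{l\le i}\lambda_l$, $\Lambda_j=R_j$, and $\Lambda_k=\lambda_k$ for $i<k<j$. Equation (9) then holds on the *block* $i,\dots,j$ with the loads $\Lambda_k$ and with the two outer edges removed.

*Step 2: the loads point at an arc that subtends less than $\pi$.* Expand $\|f_{j-1}\|^2\le\mu^2\|y_{j-1}\|^2$ and use $\|f_j\|=\mu\|y_j\|$. This gives

$$f_j\cdot u_{j-1}\ge\mu\,y_j\cdot v_{j-1}>-\|f_j\|,$$

where strictness follows from (6). By (9), $\Lambda_j$ is a positive combination of $u_{j-1}$ and $f_j$. It is thus nonzero, and its unit direction $u$ satisfies $f_j\cdot u\ge f_j\cdot u_{j-1}$.

Let $a_j=z(\sigma_j)$ be the point given by Step 1. Then

$$\|a_j\|\ge a_j\cdot u=f_j\cdot u+\|a_j-f_j\|\ge\mu\,(y_j\cdot v_{j-1}+\sigma_j-s_j).$$

Symmetrically, $\Lambda_i$ points from $f_i$ at a point $a_i=z(\sigma_i)$ with $\sigma_i\le s_i$ and

$$\|a_i\|\ge\mu\,(-y_i\cdot v_i+s_i-\sigma_i).$$

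By (6), $y_j\cdot v_{j-1}-y_i\cdot v_i\ge s_j-s_i$. Therefore

$$\|a_i\|+\|a_j\|\ge\mu(\sigma_j-\sigma_i)>\sigma_j-\sigma_i .$$

A curve from $a_i$ to $a_j$ whose polar angle changes by at least $\pi$ has length at least $\|a_i\|+\|a_j\|$. Hence $z([\sigma_i,\sigma_j])$ subtends less than $\pi$ at the origin.

Put $a_k=z_k$ for $i<k<j$. The polar angles of $a_i,\dots,a_j$ increase strictly and span less than $\pi$. Each $\Lambda_k$ is a nonnegative multiple of $a_k-f_k$.

*Step 3: each edge of the block separates the origin from the adjacent points $a_k$.* Rewrite (9) as

$$T_k(f_{k+1}-f_k)=T_{k-1}(f_k-f_{k-1})+m_kf_k-\Lambda_k .$$

Induction from $k=i$ shows that, for $i\le k<j$, the vector $u_k$ is a positive multiple of $f_k-b_k$. Here $b_k$ is a convex combination of $0,a_i,\dots,a_k$ with positive weights on $0$ and $a_i$. Likewise, $u_k$ is a positive multiple of $b'_k-f_{k+1}$, where $b'_k$ is a convex combination of $0,a_{k+1},\dots,a_j$ with positive weights on $0$ and $a_j$.

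Thus $b_k,f_k,f_{k+1},b'_k$ lie on a line in this order, and $b_k\times b'_k>0$ by Step 2. The segment $[b_k,b'_k]$ lies in $\operatorname{int}\Omega$. It meets the rays from the origin through $a_k$ and $a_{k+1}$, necessarily before those boundary points. We conclude that

$$0\text{ is strictly left of the directed line }f_kf_{k+1},\text{ and }a_k,a_{k+1}\text{ are strictly right of it.} \tag{12}$$

*Step 4: the block is rigid.* Let $i<k<j$ with $m_k=0$. Equations (9) and (12) give $u_{k-1}\times u_k\ge0$. By (12), both $u_{k-1}$ and $u_k$ make a counterclockwise angle in $(0,\pi)$ with $f_k$. Hence $f_k\cdot(u_k-u_{k-1})\le0$.

Set $D_k=\mu^2\|y_k\|^2-\|f_k\|^2\ge0$. At such a node, (6) yields

$$\frac{D_{k+1}-D_k}{\ell_k}-\frac{D_k-D_{k-1}}{\ell_{k-1}}=2\mu^2y_k\cdot(v_k-v_{k-1})-2\mu f_k\cdot(u_k-u_{k-1})\ge0 .$$

So $D$ is convex between consecutive spokes, and it vanishes at spokes. It therefore vanishes on the whole block.

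Each triangle $(0,f_k,f_{k+1})$ is now congruent to $(0,\mu y_k,\mu y_{k+1})$. By (6) and (12), their orientations are opposite. Consecutive triangles share a side, so a single linear reflection $A$ satisfies

$$f_k=\mu Ay_k,\qquad i\le k\le j. \tag{13}$$

*Step 5: the block splits into forks.* Put $G_k=A\Lambda_k$. By (12) and (13), a nonzero $G_k$ points strictly to the left of each boundary edge of the block adjacent to $z_k$. Apply $A$ to (9), take the cross product with $y_k$, and sum. This gives

$$\sum_{l=i}^{k}y_l\times G_l=-\mu T_k\,y_k\times y_{k+1}>0\quad(k<j),\qquad\sum_{l=i}^{j}y_l\times G_l=0 .$$

Each positive moment $y_k\times G_k$ can therefore be cancelled against later negative ones. This divides the loads of nonzero moment into finitely many pairs $(\alpha G_k,\beta G_l)$ with

$$k<l,\qquad \alpha,\beta>0,\qquad y_k\times\alpha G_k=-\,y_l\times\beta G_l>0 .$$

The fractions taken from each load sum to one.

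For such a pair, the signs just established show that $-G_k$ is a positive combination of $e-z_k$ and $v_k$. Similarly, $-G_l$ is a positive combination of $e-z_l$ and $-v_{l-1}$. By convexity of $\Gamma$, the rays from $z_k$ along $-G_k$ and from $z_l$ along $-G_l$ enter the interior of the triangle $ez_kz_l$. They meet at an interior point $J$.

Both $e$ and $J$ lie on the outer side of the lines of edges $k$ and $l-1$. Hence the *fork* formed by $[e,J]$, $[J,z_k]$ and $[J,z_l]$ avoids $\operatorname{int}\Omega$.

The vectors $\alpha G_k$ and $\beta G_l$ point along the two legs. Their moments about $e$ cancel, so their sum is parallel to $J-e$. Both this sum and $J-e$ lie in the cone spanned by the legs, so they have the same direction.

A nonzero $G_k$ of zero moment is a positive multiple of $y_k$. For it we use the single segment $[e,z_k]$, with fraction one.

*Step 6: the routes.* Each fork or segment now defines a tree rooted at $e$. If it reaches $z_j$ with a fraction $\beta$ of $\Lambda_j$, continue it along the boundary, and place the load $\beta\lambda_l$ at each node $l\ge j$ of the run. Do the same to the left of $z_i$. If it reaches an inner node $k$ of the block, place the corresponding fraction of $\lambda_k$ there.

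If $i=j$, use one tree, made of $[e,z_i]$ and both boundary tails, which carries all the loads. By (9), their total is $m_if_i$.

Let $\nu_k$ choose a tree with probability equal to its fraction of $\lambda_k$, and follow that tree to node $k$. The resulting routes are simple.

Fix a tree and a deterministic strategy of the pursuer. All routes through a segment $I$ of the tree agree until the end of $I$. The pursuer's displacement $\Delta_I$ during $I$ is therefore the same for all of them. Let $W_I$ be the total load carried by these routes. The tree contributes

$$\sum_IW_I\cdot\Delta_I\le\mu\sum_I\|W_I\|\,|I| \tag{14}$$

to the left side of (8).

Now consider the pursuer who is at $\mu A(J-e)$ when the evader is at $J$, is at $f_k$ when she is at node $k$, and moves linearly in between. By (10), (13) and Step 5, each of his displacements has length $\mu|I|$ and direction $W_I$. When $i=j$, the same holds on the first segment because $W_I=m_if_i$. This pursuer attains equality in (14).

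The right sides of (14), summed over all trees, thus equal $\sum\lambda_k\cdot f_k$. This proves (8) for deterministic strategies, and averaging covers randomized ones. ∎

## V. The Games of Degree and of Kind

### A. Game of Degree

**Theorem 1.** *Consider the game of Section II with $p\in\Omega$. The game has the value*

$$V=\min_{f\in\mathcal F}\ \sum_\theta q_\theta\sup_{s\in\mathbb R}g_\theta\big(z(s),\|z(s)-f(s)\|\big). \tag{15}$$

*The strategy of Proposition 1 for a minimizing profile is optimal. For every $\varepsilon>0$, the evader can guarantee $V-\varepsilon$ by randomizing over finitely many simple routes of a circumscribed polygon, which can be taken arbitrarily close to $\Omega$.*

*Proof.* Proposition 1 holds the payoff to at most $\min\Phi$. Fix $v<\min\Phi$. We construct a strategy of the evader that guarantees $v$.

For finite nonempty $S\subset\mathbb R$, let $\Phi_S$ be (3) with the suprema restricted to $S$. The closed subsets $\{\Phi_S\le v\}$ of the compact set $\mathcal F$ decrease with $S$ and have empty intersection. Hence $\min\Phi_S>v$ for some $S$.

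Choose polygons $\Omega_n\supset\Omega$ that converge to $\Omega$ and are bounded by supporting lines. Include a line at each point of $z(S)$ and the two lines through $e$. Choose $p_n\in\operatorname{int}\Omega$ and $\varepsilon_n\downarrow0$ with $\|p_n-p\|\le\varepsilon_n$, and set

$$g^n_\theta(z,r)=g_\theta\big(z,(r-\varepsilon_n)_+\big).$$

With suitable base points, the arclength parametrizations of $\partial\Omega_n$ converge locally uniformly to $z$. The endpoints of the facing arcs converge to $s_\pm$. Each $s\in S$ is a limit of parameters of the same point $z(s)$ on $\partial\Omega_n$.

Consequently, every sequence of profiles for $(\Omega_n,p_n)$ has a subsequence that converges to a member of $\mathcal F$. For large $n$, the minimum of the corresponding finite cost, formed with $g^n_\theta$, still exceeds $v$.

Routes around $\Omega_n$ that end in $z(S)$ are routes for $\Omega$. Translating a strategy from $p$ gives a strategy from $p_n$, whose payoff under $g^n_\theta$ is no larger than the original payoff. It thus suffices to guarantee $v$ for the data $(\Omega_n,p_n,g^n_\theta)$.

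Take $p_n$ as the origin, and choose nodes as in Section IV that include those corresponding to $S$. At the latter nodes put $h_{\theta k}(x)=g^n_\theta(z_k,\|z_k-x\|)$. Let $(f_k)$ minimize

$$\Psi(f)=\sum_\theta q_\theta\max_kh_{\theta k}(f_k)$$

over discrete profiles. Since these extend to profiles, $\Psi(f)>v$.

The optimality conditions provide probability vectors $(\alpha_{\theta k})_k$, supported on the maximizing indices, and subgradients $-\lambda_{\theta k}\in\partial h_{\theta k}(f_k)$. They have the property that $(f_k)$ maximizes $\sum\lambda_k\cdot f'_k$ over discrete profiles, where

$$\lambda_k=\sum_\theta q_\theta\alpha_{\theta k}\lambda_{\theta k}$$

and $\lambda_k=0$ at the remaining nodes. Each $h_{\theta k}$ is a nondecreasing function of the distance to $z_k$ and is constant near $z_k$. Hence $\lambda_k$ is a nonnegative multiple of $z_k-f_k$, and Proposition 2 applies.

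Let type $\theta$ choose $k$ with probability $\alpha_{\theta k}$ and then draw a route from $\nu_k$. By the subgradient inequality and (8), the expected payoff against any strategy of the pursuer is at least

$$\Psi(f)+\sum_k\lambda_k\cdot\big(f_k-\mathbb E_{\nu_k}[x_P(t_a)]\big)\ge\Psi(f)>v.\qquad∎$$

**Remark 2.** The parameter in (15) may be restricted to $[s_--L,s_++L]$. Indeed, let $s^*$ minimize $\|z-f\|$ on $[s_+,s_++L]$, keep $f-z$ constant for $s\ge s^*$, and do the same on the left. The full cost of the new profile is at most the restricted cost of the old one. For a polygon with $n$ vertices and $N$ secret aim points, (15) is therefore a second-order cone program with the constraints (7) and size $O(n+N)$.

### B. Game of Kind

Fix a tolerance $\rho:\partial\Omega\to[0,\infty]$. The evader wins the game of kind if she attacks at some point $z$ with separation greater than $\rho(z)$.

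**Corollary 1.** *Let $p\in\Omega$. The pursuer can prevent the evader from winning if and only if*

$$B:=\min_{f\in\mathcal F}\ \sup_s\big(\|z(s)-f(s)\|-\rho(z(s))\big)\le0 .$$

*Proof.* Apply Theorem 1 with one type and $g(z,r)=(r-\rho(z))_+$. ∎

In particular, take any deterministic strategy of the pursuer, and let $\rho(z)$ be the supremum of the separations it permits at $z$. Some profile does at least as well at every boundary point simultaneously. For a pursuer who starts in the target, the evader's history is thus of no use beyond her winding.

### C. The Gain from Secrecy

Call $z$ *visible* if $[e,z]$ avoids $\operatorname{int}\Omega$. If the evader must announce a visible aim point $z$, straight-line play as in [2] gives the separation

$$r_0(z)=\big(\|z-p\|-\mu\|z-e\|\big)_+ .$$

Suppose that $g_\theta(z,r)=c_\theta(z)\,r$, where $c_\theta$ vanishes at points that are not visible. The value with announced aim points is then

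$$V_0=\sum_\theta q_\theta\sup_zc_\theta(z)\,r_0(z).$$

**Theorem 2.** *For such damage functions and $p\in\Omega$,*

$$V_0\le V\le\frac{V_0}{\sqrt{1-\gamma^2}} .$$

*For every $\gamma\in(0,1)$ the factor is best possible, already with two types.*

*Proof.* Straight routes give the lower bound. For the upper bound we write the classical strategy of parallel pursuit [20] as a function of position.

Let $b=e-p$. Let $\Theta$ be the gauge of the Apollonius disc $\{x:\|x-p\|\ge\mu\|x-e\|\}$ about $e$. It is sublinear, and $\|w+\Theta(w)b\|=\mu\|w\|$. Define

$$F(e+w)=p+w+\min\{\Theta(w),1\}\,b .$$

An increment $h$ of $w$ changes $F$ by $h+\tau b$, where $-\Theta(-h)\le\tau\le\Theta(h)$. At both ends of this interval the norm of $h+\tau b$ is $\mu\|h\|$. By convexity, $F$ is $\mu$-Lipschitz, so $x_P=F(x_E)$ is admissible. Its separation at $e+w$ is $(1-\Theta(w))_+\|b\|$.

Suppose that $0<\Theta(w)<1$, and let $u$ be the unit direction of $w+\Theta(w)b$. The component of $u$ orthogonal to $b$ has size at most $\gamma$. Also, $\Theta(w)\,b\cdot u=\mu\|w\|-w\cdot u>0$. Hence $b\cdot u\ge\sqrt{1-\gamma^2}\,\|b\|$, and

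$$r_0(e+w)\ge(w+b)\cdot u-\mu\|w\|=(1-\Theta(w))\,b\cdot u\ge\sqrt{1-\gamma^2}\,(1-\Theta(w))\|b\| .$$

This proves the upper bound. Sharpness is shown in Example 1. ∎

We can also say exactly when straight-line play remains optimal.

**Corollary 2.** *Let $p\in\Omega$, and let the secret aim points $z^1,\dots,z^N$ lie in this order on $\Gamma$, with $r_0(z^\theta)>0$. Then $V=V_0$ if and only if*

$$\angle z^\theta p\,z^{\theta+1}\le\angle z^\theta e\,z^{\theta+1}\qquad\text{for all }\theta<N .$$

*Proof.* Let $f^\theta$ be the point of $[p,z^\theta]$ at distance $\mu\|z^\theta-e\|$ from $p$. If $V=V_0$, then by (2) and (15), the map $F$ of Proposition 1 for an optimal profile sends $z^\theta$ to $f^\theta$. It is therefore affine on $[e,z^\theta]$. Its Lipschitz property near $e$ gives the angle inequalities.

Conversely, the angles at $e$ add along $\Gamma$, so the inequalities extend to all pairs. By the law of cosines, the map $e\mapsto p$, $z^\theta\mapsto f^\theta$ is $\mu$-Lipschitz. Its Kirszbraun extension is a strategy that guarantees $V_0$. ∎

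## VI. Examples

**Example 1 (sharpness in Theorem 2).** Let $e=(0,0)$, $p=(0,-\sqrt{\mu^2-1})$, $a=(1-t,0)$ and $b=(1,0)$, with $t>0$ small. Let $\Omega$ be the triangle $pab$. Two equally likely types aim at $a$ and $b$, with damages $r$ and $Mr$. Since $r_0(b)=0$,

$$2V_0=r_0(a)=t(\mu^2-1)/\mu+O(t^2).$$

Let both types run along the horizontal axis, and let $x$ be the pursuer's position at time $1-t$. Then

$$2V\ge\min_{\|x-p\|\le\mu(1-t)}\big[\|x-a\|+M(\|x-b\|-\mu t)_+\big].$$

The second term vanishes only at $x=p+(1-t)(b-p)$. As $M\to\infty$, the minimum therefore tends to $t\sqrt{\mu^2-1}$. Letting $t\to0$ afterwards gives the ratio $\mu/\sqrt{\mu^2-1}=1/\sqrt{1-\gamma^2}$.

**Example 2 (the hypothesis $p\in\Omega$ cannot be dropped).** Take $\mu=2$, $\eta=1/20$, and

$$a=(0,0),\quad b=(1,0),\quad c=(2,0),\quad e=(-\cos\eta,\sin\eta),\quad p=(0,12).$$

Let $\omega=\angle aec$ and $u(\alpha)=(\sin\alpha,-\cos\alpha)$. For $\omega'\le\omega$ close to $\omega$, put $c'=(13\tan\omega',-1)$. Let $\Omega$ be the triangle with vertices $(-100,0)$, $c$ and $c'$, so that $\Gamma$ is its top edge. Set

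$$\rho(a)=10,\qquad\rho(c')=\|c'-p\|-2\|c-e\|-2\|c'-c\|\in(2,6).$$

We choose $\rho(b)$ below and put $\rho=\infty$ elsewhere.

*Profiles.* A profile that meets the tolerances must lie, at $a$, in the disc $B_a$ of radius $10$ about $a$. At $c$ it must lie in the disc $B_c$ of radius $\rho(c')+2\|c'-c\|$ about $c'$. Together with (2), this forces the values

$$f_a=p+2u(0),\qquad f_c=p+2\|c-e\|\,u(\omega').$$

Its value at $b$ then lies in the lens formed by the discs of radius $2$ about $f_a$ and $f_c$.

For $\omega'=\omega$ we have $f_c-f_a=4u(\eta)$, and the lens is a single point at distance $2\|b-e\|$ from $p$. Since $10\tan\eta<1$, the points $b$ and $p$ lie strictly on the same side of the line $f_af_c$.

Now fix $\omega'$ slightly below $\omega$. The point $o$ of the lens nearest to $b$ is its corner on that side, and $b-o$ is normal to neither circle. The center of the lens has moved by $O(\omega-\omega')$, whereas its corners are at a distance of order $\sqrt{\omega-\omega'}$ from the center. Hence $\|o-p\|<2\|b-e\|$. No profile meets the tolerances if $\rho(b)<\|b-o\|$.

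*A better strategy.* Until $\|x_E-e\|$ first reaches a small number $h>0$, let

$$x_P=p+2\|x_E-e\|\;u\big(\tfrac{\omega'}{\omega}\,\angle a\,e\,x_E\big).$$

This map contracts angles, so it is 2-Lipschitz. By the law of cosines, at that time

$$\|x_P-f_a\|\le2\|x_E-a\|,\qquad\|x_P-f_c\|\le2\|x_E-c\|,$$

and at least one inequality is strict. By compactness, the larger slack has a positive lower bound. For small $h$, so does the slack in $\|x_P-o\|<2\|x_E-b\|$.

If the first inequality has the larger slack, move $f_a$ slightly within $B_a$ so that it comes closer to $o$. Then move $o$ slightly within the new lens so that it comes closer to $b$. Otherwise do the same with $f_c$ and $B_c$. These moves are possible because $o$ lies on neither of the lines $pf_a$ and $pf_c$. Two fixed perturbations cover all cases. Let $\rho(b)<\|b-o\|$ be the larger of the two resulting distances to $b$.

The three values, together with $x_E\mapsto x_P$, form a 2-Lipschitz map. Extend it to the top edge by Kirszbraun's theorem, and project its values onto the disc of radius $13$ about $a$. Beyond $c$, let the profile run toward $c'$ until $z(s)=c'$, and then chase $z(s)$. It catches up within arclength $6$. Beyond $(-100,0)$, let it go to $c'$, wait for $z(s)$, and follow it.

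This is a profile for the current state, and it meets all the tolerances. By Proposition 1, the game with $g=(r-\rho(z))_+$ has value zero, while the right side of (15) is positive.

## VII. Conclusions

We have solved the planar attack game with finitely many private damage functions, each convex in the separation, for a faster pursuer who starts in a compact convex target. The value is given by a convex program along the boundary. Its minimizer yields an optimal strategy for the pursuer, and the multipliers of its polygonal approximations yield nearly optimal randomized feints for the evader. The same program solves the game of kind with position-dependent tolerances.

For a pursuer who starts outside the target, the program remains an upper bound, but Example 2 shows that it need not be exact. That case, higher dimensions, and teams of pursuers remain open.
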